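# A CAPACITY LAW FOR STAGEWISE LEARNING OF MIXTURES IN SUPERPOSITION BY TWO-HEAD TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer usually has more tokens than embedding dimensions, so the relations it learns must share coordinates. We determine how many context–signal correspondences a two-head softmax Transformer learns in this situation under the three-stage population gradient flow of earlier work, whose guarantees require orthonormal tokens. Each of our tokens is a type vector plus a shorter $d$-dimensional code. Context codes are centered, whitened, and incoherent. Signal codes are centered Gaussians in a separate subspace. Attention training stops at a polynomially small scale $c_0$. Let $m$ be the head width and $\omega\le c_0^{3/2}$ the initialization scale, and suppose $\tau=\log(c_0/\omega^2)\le d^{2/3-\eta}$ for a fixed $\eta>0$. Define

$$\frac1{K_*}=\frac1{4md}+\frac{\sqrt\pi\,\tau^{3/2}}{16d^2}.$$

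For $d\log d\ll K=O(K_*)$ correspondences, we prove that the error on conflicting inputs, after a prescribed polynomial training time, is $\Phi(-\sqrt{K_*/K})+o(1)$, where $\Phi$ is the normal distribution function. If $4K\log K\le(1-\eta)K_*$, continued training drives the risk to zero. This covers $K$ of order $d^2/\log^{5/2}d$. Among networks with polynomially bounded weights, the width term is optimal up to a logarithm. For $K\ge d^{1+\eta}$, a sufficiently small initialization leaves the conflict risk at chance level, at every width and for every polynomially bounded readout.

**Keywords:** Transformers; Superposition; Storage capacity; Gradient flow; Small initialization.

## 1 INTRODUCTION

To learn which signal belongs to which context, attention has to store a table of correspondences in its key and query matrices. Yang et al. (2025) introduced a mixture model for this task. An input holds a context, the signal that matches it, and a distractor, and the label is the sign of the matching signal. They proved that three stages of gradient flow learn two correspondences. Anonymous (2027) extended the guarantee to every fixed number $K$, at a width that does not depend on the initialization scale $\omega$.

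Both results give every token its own orthogonal direction. The dimension is then at least $2K$, and stored correspondences never interfere. This leaves open how large a table training can put into heads of a given size.

We answer this question for the same architecture and staged protocol, with $K$ much larger than the dimension. Tokens have a shared type component and a centered code, as specified in Section 2. As in the prior analysis, training uses the population risk, Stage 2 sees only conflicting inputs, and it ends while the scores are small.

Interference changes the role of initialization. With orthonormal tokens, all correspondences grow at one rate, and decreasing $\omega$ only delays them. In superposition, the rates follow a quarter-circle law. A growth phase of logarithmic length $\tau$ retains only the rates within a relative distance $1/\tau$ of the largest. There are about $d\tau^{-3/2}$ of these, and they act as a second width constraint.

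**Contributions.** *An exact error law.* For $d\log d\ll K=O(K_*)$ and $\tau\le d^{2/3-\eta}$, the trained network has conflict error $\Phi(-\sqrt{K_*/K})+o(1)$ at a prescribed time (Theorem 4.1). The proof follows the actual trajectory from zero readouts and Gaussian factors.

*Zero risk for nearly quadratically many correspondences.* In the same range, the risk tends to zero if $4K\log K\le(1-\eta)K_*$. The constant 4 is sharp for separation in the context direction (Theorem 4.2).

*Necessity of both constraints.* No polynomially bounded network of width $m$ stores more than $O(md\log d)$ correspondences. No polynomially bounded readout recovers the capacity lost to small initialization, up to logarithms and an additive $d^{1+\eta}$ (Theorem 4.3).

### 1.1 Related work

**Mixture classification.** The task and protocol are due to Yang et al. (2025). We adapt the zero-score readout trajectory, the score-gradient calculation, and the logarithmic clock from Anonymous (2027). That paper controls gate crossings by compactness at fixed $K$. We use a convexity property that remains effective as $K$ grows. Li et al. (2025) study routed experts, also with orthonormal signals.

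**Associative memory.** Signal-to-noise calculations for outer-product memories are classical (Kohonen, 1972), as is the logarithmic gap between recalling most items and all items (McEliece et al., 1987). Bietti et al. (2023) brought this viewpoint to Transformer training. Nichani et al. (2025) construct Transformers whose capacity is nearly linear in their parameter count. Barnfield et al. (2026) and Giorlandino et al. (2026) study sharp thresholds for linear memories. The closest training result is that of Vural et al. (2026), who analyze the early phase of gradient descent with random embeddings on a retrieval task. They allow finite samples and long inputs, which we do not. We obtain a limiting error with exact constants for factorized attention, including its dependence on head width and initialization.

**Small initialization.** Factorized training from a small scale acts like a power method and favors low rank (Saxe et al., 2014; Li et al., 2021; Stöger & Soltanolkotabi, 2021). This helps when the target has low rank. Our law gives its cost when the target has full rank.

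## 2 SETTINGS

### 2.1 Data distribution and notation

The token space is the orthogonal sum $\mathbb Re_C\oplus\mathcal C\oplus\mathbb Re_V\oplus\mathcal V$, with unit vectors $e_C,e_V$ and $\dim\mathcal C=\dim\mathcal V=d$. Fix $\lambda\in(0,1/2]$. Contexts and signals are

$$c_k=e_C+\lambda\xi_k,\qquad v_k=e_V+\lambda\zeta_k,\qquad 1\le k\le K.$$

All limits are as $d\to\infty$, with

$$K/(d\log d)\to\infty,\qquad K\le d^3. \tag{1}$$

The context codes $\xi_k\in\mathcal C$ are any deterministic vectors satisfying

$$\sum_k\xi_k=0,\qquad \sum_k\xi_k\xi_k^\top=\frac Kd I_{\mathcal C},\qquad \max_{k,j}\big|\langle\xi_k,\xi_j\rangle-\mathbf 1_{k=j}\big|\to0. \tag{2}$$

Centering and whitening independent Gaussian vectors gives such codes with probability tending to one. The signal codes are $\zeta_k=\tilde\zeta_k-K^{-1}\sum_j\tilde\zeta_j$, with independent $\tilde\zeta_k\sim\mathcal N(0,I_{\mathcal V}/d)$. The codes are drawn once and are not trained.

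The population is uniform on the $4K(K-1)$ types

$$X=[c_k,\;yv_k,\;\epsilon v_j],\qquad k\ne j,\quad y,\epsilon\in\{\pm1\},$$

with label $y$. A type is *consistent* if $\epsilon=y$ and is a *conflict* otherwise. We write $\mathrm E$, $\mathrm E_{\rm cons}$, and $\mathrm E_{\rm conf}$ for the corresponding averages over types. Probabilities refer to the codes and the initialization. Unmarked matrix norms are operator norms.

### 2.2 Architecture, objectives, and gate convention

Head $h\in\{+,-\}$ has a readout $w_h$ and factors $W_{K,h},W_{Q,h}\in\mathbb R^{m\times(2d+2)}$. For a fixed bias $b>0$, set

$$P_h=W_{K,h}^\top W_{Q,h},\qquad Z_h(X)=\sum_{i=1}^3X\operatorname{softmax}(X^\top P_hx_i),$$

$$g_h=\langle w_h,Z_h\rangle+b,\qquad f=\operatorname{ReLU}(g_+)-\operatorname{ReLU}(g_-).$$

Write $W=(w_+,w_-)$, $\ell(t)=\log(1+e^{-t})$, and $q=-\ell'$. The objectives are $R_{\rm full}=\mathrm E\,\ell(yf)$ and $R_{\rm conf}=\mathrm E_{\rm conf}\,\ell(yf)$.

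A trajectory is a locally absolutely continuous solution of the gradient equation, where the ReLU derivative at zero may take any value in $[0,1]$. Our uniqueness statements hold within this class.

## 3 THREE-STAGE TRAINING ALGORITHM

The readouts start at zero. All factor entries are independent $\mathcal N(0,\omega^2/m)$ variables.

**Algorithm 1** (Yang et al., 2025; Anonymous, 2027).

1. Run gradient flow on $R_{\rm full}$ in the readouts for time $T_1$.
2. Run gradient flow on $R_{\rm conf}$ in the four factors for time $T_*$.
3. Resume gradient flow on $R_{\rm full}$ in the readouts.

No parameter is reset between stages.

**Stage clocks.** Fix $T_1>T_0:=b/2+(e^{2b}-1)/4$, and define $\mu>0$ by

$$T_1-T_0=4\mu+\tfrac45e^{2b}(e^{5\mu}-1). \tag{3}$$

The code correlation matrix and the top growth rate of the scores are

$$M=\sum_k\xi_k\zeta_k^\top,\qquad \Lambda=\frac{2\mu\lambda^2\|M\|}{9(K-1)}.$$

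Fix $A\ge A_0$, where $A_0$ is a sufficiently large absolute constant, and take

$$c_0=d^{-A},\qquad 0<\omega\le c_0^{3/2},\qquad \tau=\log\frac{c_0}{\omega^2},\qquad T_*=\frac\tau\Lambda. \tag{4}$$

In particular, $\tau\ge2A\log d$. The time unit for Stage 3 is $t_\sharp=K\tau^3/(dc_0^2)$. We write $R_3(t)$ for the full risk at local Stage 3 time $t$, and $\operatorname{Err}(t)$ for the fraction of conflicts with $yf\le0$.

## 4 MAIN RESULTS

Conditions (1), (2), and (4) are assumed throughout. The constants $b,T_1,\lambda,A$ are fixed, while $K,m,\omega$ may depend on $d$. Define

$$K_*=\left(\frac1{4md}+\frac{\sqrt\pi\,\tau^{3/2}}{16d^2}\right)^{-1}. \tag{5}$$

### 4.1 The error of the trained network

**Theorem 4.1 (Capacity law).** *Fix $\eta,s>0$. Suppose $\tau\le d^{2/3-\eta}$ and $K=O(K_*)$. With probability tending to one, Algorithm 1 has a unique trajectory through Stage 3 time $st_\sharp$, and every consistent type is classified correctly at that time. Moreover,*

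$$\operatorname{Err}(st_\sharp)-\Phi\big(-\sqrt{K_*/K}\big)\longrightarrow0\qquad\text{in probability}.$$

The total training time is polynomial in $d$. For $m\ll d\tau^{-3/2}$, the capacity is $K_*\sim4md$. For $m\gg d\tau^{-3/2}$, it is $K_*\sim16d^2/(\sqrt\pi\,\tau^{3/2})$, and additional width has no leading-order effect.

### 4.2 Learning every correspondence

Anonymous (2027) certifies feature separation by pairing the gated features with the mean context direction. Here the corresponding quantity is

$$\Gamma=\min_X\,y\big\langle e_C,\ \mathbf 1_{g_+>0}Z_+-\mathbf 1_{g_->0}Z_-\big\rangle,$$

evaluated at the end of Stage 2.

**Theorem 4.2 (Separation threshold and vanishing risk).** *Under the assumptions of Theorem 4.1, each of the following holds with probability tending to one.*

*(i) If $4K\log K\le(1-\eta)K_*$, then $\Gamma>0$, Stage 3 has a unique global trajectory, and*

$$R_3(t)\le C\,\frac{\log^2(t/t_\sharp)}{t/t_\sharp}\qquad(t\ge2t_\sharp),$$

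*where $C$ does not depend on $d$.*

*(ii) If $4K\log K\ge(1+\eta)K_*$, then $\Gamma<0$.*

With $m=d$ and $\omega=c_0^{3/2}$, part (i) allows $K$ of order $d^2/\log^{5/2}d$. When the width term dominates (5), the threshold is $m\sim K\log K/d$. Part (ii) concerns one separating direction and does not exclude others.

### 4.3 Limits beyond the prescribed readout

Call a family of networks *uninformative* if, uniformly over the family, $R_{\rm conf}\ge\log2-o(1)$ and at most a fraction $1/2+o(1)$ of conflicts satisfy $yf\ge d^{-p}$.

**Theorem 4.3 (Necessity of both constraints).** *Fix $p,\eta>0$. With probability tending to one, the following families are uninformative.*

*(i) All width-$m$ networks with $\|W\|,\|P_\pm\|\le d^p$, provided $K\gg\min\{m,d\}\,d\log d$.*

*(ii) All networks with the factors produced by Stage 2 and with $\|W\|\le d^p$, provided*

$$K\gg d\log d\,\big[d^\eta+d(\log d/\tau)^{3/2}\big].$$

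*Part (ii) places no upper bound on $m$ or $\tau$.*

Readout speeds are bounded, so part (ii) covers every polynomial duration of Stage 3. If $K\ge d^{1+2\eta}$ and $\tau\ge d^{2/3}$, no width makes the protocol learn within such a duration.

## 5 PROOF OUTLINE

Stage 1 aligns the readouts with the type vectors. Write $M=\|M\|U\Sigma V^\top$, so that the largest entry of $\Sigma$ is one. Stage 2 then produces

$$P_+-P_-\approx c_0B,\qquad B=UHV^\top,\qquad H=\frac{D^{1/2}GG^\top D^{1/2}}{2m},\qquad D=e^{\tau(\Sigma-I)}, \tag{6}$$

where $G$ is a standard Gaussian $d\times2m$ matrix. A conflict is resolved by the sign of $\xi_k^\top B(\zeta_k-\zeta_j)$.

The matrix $B$ depends on the same codes on which it is evaluated. However, it depends on them only through $M$, which is linear in the Gaussian signal codes. Conditionally on $M$ and the initialization, the scores are exactly Gaussian. Their squared mean divided by their variance is asymptotic to

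$$\frac{2d}K\,\frac{(\operatorname{tr}H\Sigma)^2}{\|H\|_F^2}\sim\frac{2d}K\left(\frac1{2m}+\frac{\operatorname{tr}D^2}{(\operatorname{tr}D)^2}\right)^{-1}.$$

The square-root edge of the spectrum turns this into $K_*/K$.

For Stage 3, the risk is convex in the readouts wherever every correct-label gate is active, whatever the other gates do. We show that the flow stays in this region. We then show that fitting the code coordinates of the readouts changes only a vanishing fraction of predictions.

Appendices A and B treat the first two stages. Appendix C derives the score law, Appendix D proves Theorems 4.1 and 4.2, and Appendix E proves Theorem 4.3.

## 6 DISCUSSION AND CONCLUSION

In this model, staged gradient flow stores nearly quadratically many correspondences, and narrow heads reach their parameter-counting limit up to a logarithm. Width and initialization make additive contributions to the noise. The second contribution is absent for orthonormal tokens, because all nonzero singular values of the centered correlation matrix are then equal.

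The results use balanced three-token inputs, centered codes in separate subspaces, whitened contexts, $\lambda\le1/2$, and the small-score clock (4). They make no claim about simultaneous training, finite samples, or attention trained to scores of order one. In those settings, later growth could recover directions that the first growth phase discards.

## A CONVEX READOUT FLOWS AND STAGE 1

**Conventions.** Constants $c,C>0$ do not depend on $d$. We write $O^*(x)$ for a quantity of norm at most $d^{C'}x$ for large $d$, where $C'$ is absolute and, in particular, independent of $A$. Only finitely many such exponents occur. We choose $A_0$ so that every term $O^*(c_0^{1/16})$ below is $o(d^{-7})$. Estimates hold on events of probability tending to one.

For a type $X$, put $u=c_k+yv_k+\epsilon v_j$ and $\Delta=v_k-v_j=\lambda(\zeta_k-\zeta_j)$. Let $\Theta_h$ be $W_{K,h}^\top$ stacked above $W_{Q,h}^\top$.

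### A.1 The code and initialization event

By (2), $M=\sum_k\xi_k\tilde\zeta_k^\top$ has independent $\mathcal N(0,K/d^2)$ entries. Standard Gaussian bounds (Vershynin, 2018) give

$$\max_{k,j}|\langle\zeta_k,\zeta_j\rangle-\mathbf 1_{k=j}|=o(1),\qquad \|M\|\sim2\sqrt{K/d},\qquad \|\Theta_h(0)\|_F^2\le5d\omega^2. \tag{7}$$

Simultaneously for all $v\in\mathcal V$, we also have

$$\frac1K\sum_k\langle v,\zeta_k\rangle^2\le\frac{2\|v\|^2}d,\qquad \frac1K\sum_k|\langle v,\zeta_k\rangle|\ge\frac{\|v\|}{2\sqrt d}. \tag{8}$$

The first inequality is the Gaussian operator-norm bound. For the second, symmetrization and contraction bound the expected supremum, over unit $v$, of $\big|K^{-1}\sum_k|\langle v,\tilde\zeta_k\rangle|-\sqrt{2/(\pi d)}\big|$ by $4/\sqrt K$. The subtracted mean has expected norm at most $1/\sqrt K$. Both quantities are $o(d^{-1/2})$.

All tokens now have norm at most two. Hence $Z_h$ and its first two derivatives in $P_h$ are bounded by absolute constants.

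### A.2 Convexity where the correct head is active

Freeze the features and define

$$\gamma_X(W)=\min\{g_y,\ g_y-g_{-y}\},\qquad \tilde R(W)=\mathrm E\,\ell(\gamma_X(W)).$$

Each $\gamma_X$ is concave, so $\tilde R$ is convex. On the open set

$$\mathcal A=\{W:\ g_y>0\text{ for every type}\},$$

we have $yf=\gamma_X$, and the readout equation is $\dot W\in-\partial\tilde R(W)$. Explicitly,

$$\dot w_h=\mathrm E\,[hy\,q(\gamma_X)\rho_hZ_h],\qquad \rho_y=1,\quad \rho_{-y}\in\partial\operatorname{ReLU}(g_{-y}). \tag{9}$$

The subgradient flow of a finite convex function exists globally and is unique. Its right derivative is minus the least-norm subgradient, its speed is nonincreasing, and the function decreases at rate $\|\dot W\|^2$ (Brézis, 1973, Chapter III). Thus, as long as this flow stays in $\mathcal A$, it is the unique training trajectory. These facts and the subgradient inequality give, for every $W'$,

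$$\|W(t)-W(0)\|^2\le t\tilde R(W(0)),\qquad \|\dot W(t)\|^2\le\frac{\tilde R(W(0))}t, \tag{10}$$

$$\tilde R(W(t))\le\tilde R(W')+\frac{\|W(0)-W'\|^2}{2t}. \tag{11}$$

Let $\tilde R^0$ be the function obtained with $Z_h=u$, and let $\overline W$ follow its flow. If $\max_{h,X}\|Z_h-u\|\le\delta$, then $|\tilde R(W)-\tilde R^0(W)|\le2\delta\|W\|$. Adding the two subgradient inequalities yields

$$\frac d{dt}\|W-\overline W\|^2\le4\delta\big(\|W\|+\|\overline W\|\big). \tag{12}$$

### A.3 The zero-score trajectory

Starting from zero, the flow of $\tilde R^0$ has the form $\overline w_h(t)=\mu_te_C+h\beta_te_V$. At such a state, conflicts have margin zero, and their contributions to (9) cancel. Centering removes the code components of the consistent contributions.

While $\beta_t<b/2$, equation (9) gives $\mu_t=0$ and $\dot\beta_t=q(4\beta_t)$. This phase ends at $T_0$. Afterwards,

$$\beta_t=b/2+2\mu_t,\qquad \dot\mu_t=\tfrac14q(2b+5\mu_t),$$

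and the wrong gate of each consistent type equals $-3\mu_t$. Integration gives $\mu_{T_1}=\mu$ as in (3). It also gives $\mu_t\to\infty$ and

$$\tilde R^0(\overline W(t))=\tfrac12\log2+O(1/t). \tag{13}$$

All conflict gates and correct-label gates are at least $b$ along this path.

In the actual Stage 1, we may take $\delta=O(d\omega^2)$. By (10) and (12), the flow remains in $\mathcal A$, and its endpoint satisfies

$$\|W^1-\overline W(T_1)\|=O(\omega\sqrt d). \tag{14}$$

## B FACTORIZED ATTENTION: GROWTH AND ENDPOINT FEATURES

Choose the signs of the singular vector pairs in $M=\|M\|U\Sigma V^\top$ independently and uniformly. Then $U$ is Haar distributed and independent of $\Sigma=\operatorname{diag}(\sigma_i)$, where $1=\sigma_1\ge\dots\ge\sigma_d$.

**Lemma B.1 (Attention endpoint).** *Stage 2 has a unique smooth trajectory. There are independent standard Gaussian $d\times m$ matrices $G_\pm$, independent of $(U,\Sigma,V)$, such that*

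$$P_h(T_*)=\frac{hc_0}{2m}\,UD^{1/2}G_hG_h^\top D^{1/2}V^\top+O^*(c_0^{3/2}),\qquad \|P_h(T_*)\|=O(dc_0).$$

*No upper bound on $\tau$ is needed.*

*Proof.* With $N_h=\nabla_{P_h}R_{\rm conf}$, the factor equation is

$$\dot\Theta_h=S_h\Theta_h,\qquad S_h=-\begin{pmatrix}0&N_h\\N_h^\top&0\end{pmatrix}.$$

The softmax Jacobian at zero is $I/3-\mathbf 1\mathbf 1^\top/9$. Therefore

$$Z_h=u+\big(\tfrac13XX^\top-\tfrac19uu^\top\big)P_hu+O(\|P_h\|^2). \tag{15}$$

At zero scores and readouts $\overline W(T_1)$, a conflict has $q=1/2$ and

$$\nabla_{P_h}g_h=\tfrac13\Big[\tfrac{2\mu}3c_k+h\beta_{T_1}(v_k+v_j)-\tfrac{y\mu}3\Delta\Big](c_k+y\Delta)^\top.$$

Multiply by $-hy/2$ and average. The $\beta_{T_1}$ terms cancel under reversal of $y$ or exchange of $k$ and $j$. Centering gives $\mathrm E_{\rm conf}[c_k\Delta^\top]=\lambda^2M/(K-1)$. Denoting this evaluation by a superscript zero, we obtain

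$$N_h^0=-\frac{h\Lambda}{2\|M\|}\big(M-\tfrac12M^\top\big).$$

The eigenvalues of $2S_h^0/\Lambda$ are thus $\pm\sigma_i$, $\pm\sigma_i/2$, and zero.

For small scores, all conflict gates are near $b+\mu$. By (14),

$$\|S_h-S_h^0\|\le C\big(\|P_+\|+\|P_-\|+\omega\sqrt d\big).$$

Put $I(t)=\int_0^t\max_h\|S_h-S_h^0\|$. While $I\le1$, we have $\|\Theta_h(t)\|\le e^{1+\Lambda t/2}\|\Theta_h(0)\|$, and hence $\|P_h\|\le Cd\omega^2e^{\Lambda t}\le Cdc_0$. Condition (4) gives $e^{-\tau/4}\le\sqrt{c_0}$ and $\tau\omega\le2c_0$. Since $\Lambda\ge c/\sqrt{Kd}$,

$$I(t)\le C\big(dc_0+\tau\omega\sqrt d\big)/\Lambda=O^*(c_0). \tag{16}$$

These bounds therefore persist through $T_*$. Duhamel's formula gives

$$\Theta_h(T_*)=e^{T_*S_h^0}\Theta_h(0)+O^*(c_0^{3/2}).$$

The eigenvectors with eigenvalues $\Lambda\sigma_i/2$ are the columns of $Q_h=2^{-1/2}\binom{U}{hV}$. Set $G_h=\sqrt m\,Q_h^\top\Theta_h(0)/\omega$. Given the codes and singular vectors, these matrices are independent and standard Gaussian.

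All remaining eigenvalues are at most $\Lambda/4$. Their contribution to $\Theta_h(T_*)$ has norm at most $e^{\tau/4}\|\Theta_h(0)\|=O^*(c_0)$. Hence

$$\Theta_h(T_*)=\sqrt{c_0/m}\;Q_hD^{1/2}G_h+O^*(c_0).$$

Multiplying the key block by the transposed query block proves the lemma. □

Let $G=[G_+,G_-]$, and define $B,H$ by (6). For Appendices C and D, assume the hypotheses of Theorem 4.1, and put

$$\bar s=\sqrt{\frac{32d}{\pi K\tau^3}},\qquad x_{kj}=\frac{\xi_k^\top B(\zeta_k-\zeta_j)}{\bar s},\qquad z=\tfrac29\lambda^2c_0\bar s.$$

Then $cd^{-2}c_0\le z\le c_0$, and $t_\sharp$ is a constant multiple of $z^{-2}$. Every type has $Z_h=u+O^*(z)$.

The leading part of $P_hu$ lies in $\mathcal C$, so among the three tokens it pairs only with $c_k$. Substitution in (15) gives, on conflicts,

$$y(Z_+-Z_-)=zx_{kj}n_X+O^*(z^{3/2}),\qquad \langle Z_h,e_V\rangle=O^*(z^{3/2}), \tag{17}$$

where $n_X=c_k-y\Delta/2$.

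## C THE LAW OF THE LEARNED SCORES

### C.1 The spectral edge

Define $\bar\sigma_i$ by $\int_{\bar\sigma_i}^1\frac4\pi\sqrt{1-x^2}\,dx=i/d$. We use the following consequence of eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10). For a $d\times d$ matrix with independent $\mathcal N(0,1/(4d))$ entries and any fixed $\eta>0$, with probability tending to one, the $i$th singular value is within $d^{-2/3+\eta/2}$ of $\bar\sigma_i$ for all $i\le d/2$.

Since $1-\bar\sigma_1=O(d^{-2/3})$, dividing by the largest singular value gives

$$\max_{i\le d/2}|\sigma_i-\bar\sigma_i|=O(d^{-2/3+\eta/2}). \tag{18}$$

The median of the limiting law is below $1/2$, so $\sigma_i\le1/2$ for $i>d/2$. Consequently,

$$\#\{i:\sigma_i>1-x\}\le C(dx^{3/2}+d^\eta)\qquad(0<x\le1/2). \tag{19}$$

For $\kappa\in\{1/2,1,2\}$, equation (18) and $\tau\le d^{2/3-\eta}$ give

$$\operatorname{tr}D^\kappa\sim\frac{4d}\pi\int_0^1e^{-\kappa\tau x}\sqrt{x(2-x)}\,dx\sim\sqrt{\frac8\pi}\,\frac d{(\kappa\tau)^{3/2}}. \tag{20}$$

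Indeed, the indices $i>d/2$ contribute at most $de^{-\tau/4}=o(1)$. Replacing the monotone quantile sum by its integral costs at most one, while the right side diverges. Also $\operatorname{tr}D(I-\Sigma)\le(2/\tau)\operatorname{tr}D^{1/2}$, so $\operatorname{tr}D\Sigma\sim\operatorname{tr}D$.

Set $r=K_*/(2d)$. By (5), (7), and (20),

$$\frac1r\sim\frac1{2m}+\frac{\operatorname{tr}D^2}{(\operatorname{tr}D)^2},\qquad \bar s\sim\frac{\|M\|\operatorname{tr}D}K. \tag{21}$$

Condition (1) and $K=O(K_*)$ imply $r/\log K\to\infty$. In particular, $m\to\infty$.

**Lemma C.1 (Effective rank).** *We have*

$$\operatorname{tr}H\Sigma\sim\operatorname{tr}D,\qquad \|H\|_F^2\sim(\operatorname{tr}D)^2/r,\qquad \|H\|\le C\operatorname{tr}D/r.$$

*Proof.* Condition on $\Sigma$. The first quantity has mean $\operatorname{tr}D\Sigma$ and variance at most $\operatorname{tr}D^2/m$.

The Schatten 4-norm of $D^{1/2}G$ is a 1-Lipschitz function of $G$. Its fourth power is $4m^2\|H\|_F^2$, whose mean is

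$$2m(\operatorname{tr}D)^2+2m(2m+1)\operatorname{tr}D^2.$$

This mean diverges, so Gaussian concentration gives the second assertion.

Finally, the Gaussian operator-norm bound gives $\|D^{1/2}G\|\le C(\sqrt{\operatorname{tr}D}+\sqrt m)$. Since $\operatorname{tr}D^2\asymp\operatorname{tr}D$, this proves the third. □

### C.2 Conditioning on the correlation matrix

We condition on linear observations of a Gaussian matrix, as in Bolthausen (2014). Let $\mathcal F$ be generated by $M$, its singular vectors, and the initial factors. The matrix $B$ is $\mathcal F$-measurable.

**Lemma C.2 (Gaussian scores).** *Given $\mathcal F$, the scores $x_{kj}$ are jointly Gaussian. Uniformly in the indices, their means are $1+o(1)$ and*

$$\operatorname{Cov}(x_{kj},x_{k'j'}\mid\mathcal F)=\frac K{2K_*}\big[\mathbf 1_{k=k'}(1+\mathbf 1_{j=j'})+o(1)\big]. \tag{22}$$

*Proof.* By (2), the matrix $\Pi_{kj}=(d/K)\langle\xi_k,\xi_j\rangle$ is an orthogonal projection. Observing $M$ reveals exactly $[\tilde\zeta_1,\dots,\tilde\zeta_K]\Pi$. The conditional law is therefore Gaussian, with

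$$\mathbb E[\tilde\zeta_k\mid\mathcal F]=\frac dKM^\top\xi_k,\qquad \operatorname{Cov}(\tilde\zeta_k,\tilde\zeta_j\mid\mathcal F)=\frac{\mathbf 1_{k=j}-\Pi_{kj}}d\,I. \tag{23}$$

Note that $\zeta_k-\zeta_j=\tilde\zeta_k-\tilde\zeta_j$ and $\max_{k,j}|\Pi_{kj}|=o(1)$.

For any matrix $F$ independent of $U$, we have, simultaneously in $k,j$,

$$\big|d\,\xi_k^\top UFU^\top\xi_j-\langle\xi_k,\xi_j\rangle\operatorname{tr}F\big|\le C\big(\|F\|_F\sqrt{\log K}+\|F\|\log K\big). \tag{24}$$

For $k=j$, write $U^\top\xi_k$ as a rescaled Gaussian vector and apply the Hanson–Wright inequality. For $k\ne j$, split $\xi_j$ into its components parallel and orthogonal to $\xi_k$. Given $U^\top\xi_k$, the image of the orthogonal component is uniform on a sphere. Its contribution to the left side is at most $C\sqrt{d\log K}\,\|F^\top U^\top\xi_k\|$, and the diagonal case for $FF^\top$ bounds this norm. Each estimate fails with probability $O(K^{-3})$, which proves (24).

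Apply (24) to $F=H\Sigma$ and $F=H^2$. By Lemma C.1 and $r\gg\log K$, its right side is $o(\operatorname{tr}F)$ in both cases. Since $BM^\top=\|M\|UH\Sigma U^\top$ and $BB^\top=UH^2U^\top$, we obtain

$$\frac dK\,\xi_k^\top BM^\top\xi_j=\bar s\,(\mathbf 1_{k=j}+o(1)),\qquad \xi_k^\top BB^\top\xi_j=\frac{\|H\|_F^2}d(\mathbf 1_{k=j}+o(1)). \tag{25}$$

Moreover, (7), (21), and Lemma C.1 give

$$\frac{\|H\|_F^2}{d^2\bar s^2}\sim\frac K{4dr}=\frac K{2K_*}. \tag{26}$$

Combining (23), (25), and (26) proves the lemma. □

### C.3 Typical scores, extreme scores, and readout correlations

It suffices to prove Theorems 4.1 and 4.2 along subsequences on which $K/K_*\to\alpha\in[0,\infty)$. We assume this from now on, and write $x=x_{kj}$ inside conflict averages.

**Lemma C.3.** *The following hold in probability.*

*(a) The empirical law of $x$ converges to $\mathcal N(1,\alpha)$, together with its first two moments.*

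*(b) $\min_{k\ne j}x_{kj}=1+o(1)-(2+o(1))\sqrt{K\log K/K_*}$.*

*(c) Uniformly for $\vartheta$ in any fixed bounded interval,*

$$F_\vartheta:=\mathrm E_{\rm conf}[q(\vartheta x)(\zeta_k-\zeta_j)]\quad\text{satisfies}\quad\|F_\vartheta\|=o(d^{-1/2}).$$

*Proof.* Work conditionally on $\mathcal F$.

(a) Each score has the stated limiting law. By (22), two scores with $k\ne k'$ are asymptotically independent. The empirical average of any bounded Lipschitz function, of $x$, or of $x^2$ therefore has vanishing variance.

(b) Center the scores and divide by $\sqrt{K/(2K_*)}$. Their covariances are then uniformly within $o(1)$ of those of $Y_k+Y_{kj}$, where all the $Y$ variables are independent standard normals. The expected maximum of this comparison field is $(2+o(1))\sqrt{2\log K}$. The upper bound is the usual Gaussian maximal inequality. For the lower bound, first choose the best $k$ and then the best $j$.

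If the increment variances of two centered Gaussian vectors in $\mathbb R^n$ differ by at most $\delta$, their expected maxima differ by at most $\sqrt{\delta\log n}$ (Chatterjee, 2005). Here that difference is $o(\sqrt{\log K})$. Gaussian concentration of the maximum and symmetry prove (b).

(c) First fix $\vartheta$. By (25) and (26), $\|B^\top\xi_k\|/\bar s=O(\sqrt d)$. The Jacobian of $F_\vartheta$ in one vector $\tilde\zeta_l$ is $[K(K-1)]^{-1}$ times a sum of $2(K-1)$ matrices of the form

$$\pm\big[q(\vartheta x)I+\vartheta q'(\vartheta x)(\zeta_k-\zeta_j)(B^\top\xi_k)^\top/\bar s\big].$$

Each has expected squared Frobenius norm $O(d)$. The joint covariance in (23) is at most $I/d$. The Gaussian Poincaré inequality thus bounds the total variance of $F_\vartheta$ by $C/K=o(1/d)$.

Gaussian integration by parts writes the mean of one summand of $F_\vartheta$ as

$$p_{kj}\,\frac dKM^\top(\xi_k-\xi_j)+p'_{kj}\,\frac{B^\top\xi_k}{d\bar s}.$$

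Here $0\le p_{kj}\le1$, and $p'_{kj}=(2+o(1))\vartheta\,\mathbb E[q'(\vartheta x_{kj})\mid\mathcal F]$ equals a common constant up to a uniform $o(1)$. By (2), $\|K^{-1}\sum_kt_k\xi_k\|\le\max_k|t_k|/\sqrt d$. The first terms therefore average to $O(K^{-1/2})$. In the second terms, the common constant cancels because $\sum_k\xi_k=0$. Since $\|B\|=O(d\bar s)$ by (26), the remainder is $o(d^{-1/2})$.

Finally, (8) and part (a) give $\|F_\vartheta-F_{\vartheta'}\|\le C|\vartheta-\vartheta'|/\sqrt d$. A finite net yields uniformity. □

## D STAGE 3 AND PROOF ASSEMBLY

Let $W(t)$ be the global flow of $\tilde R$ from $W^1$, with the actual frozen features. Take the horizon $T=st_\sharp$ for Theorem 4.1, and $T=d^7z^{-2}$ for Theorem 4.2(i). In the latter case, $\alpha=0$, and Lemma C.3(b) gives $\min x\ge\eta/3$.

Decompose the readouts as

$$w_h=a+h\nu+h\beta_he_V,\qquad a,\nu\perp e_V,$$

and put $\vartheta=z\langle a,e_C\rangle$. For each type, let $u^\circ=u-(y+\epsilon)e_V$.

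### D.1 Gate control

**Lemma D.1.** *On $[0,T]$, all conflict gates and all correct-label gates are positive. When $T=st_\sharp$, these gates are at least $c/z$ at time $T$, and $c\le\vartheta(T)\le C$.*

*Proof.* **The initial interval.** Put $t_0=z^{-1/2}$. Equations (10), (12), and (14) give

$$\|W(t)-\overline W(T_1+t)\|=O^*(z^{1/8})\qquad(t\le t_0).$$

The required gates are thus positive through $t_0$. At $t_0$, we have $\beta_h\ge0$ and $\langle a,u^\circ\rangle\ge2$ for every type. By (10), (13), and monotonicity of $\tilde R$, all later times satisfy

$$\tilde R\le\tfrac12\log2+O^*(z^{1/8}),\qquad \|W\|\le C\sqrt t,\qquad \|\dot W\|\le Cz^{1/4}. \tag{27}$$

We now work on $[t_0,T]$, up to a possible first zero of one of the required gates.

**The differential readout.** On conflicts, put

$$\varphi=2y\langle\nu,u\rangle,\qquad \psi=zx\langle a,n_X\rangle.$$

Then $\mathrm E_{\rm conf}\varphi=0$ and $\gamma_X=\varphi+O^*(z\|W\|)$. The identity $\ell(t)=\log2-t/2+\log\cosh(t/2)$ and (27) imply

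$$\mathrm E_{\rm conf}\log\cosh(\gamma_X/2)\le\tfrac12\mathrm E_{\rm conf}\gamma_X+O^*(z^{1/8}). \tag{28}$$

The right side is $O^*(\delta)$, where $\delta=z^{1/8}+z\sqrt t=O^*(1)$. There are at most $2d^6$ conflicts, so each satisfies $|\gamma_X|+|\varphi|=O^*(\sqrt\delta)$.

Using both labels bounds $\langle\nu,c_k\rangle$ and $\langle\nu,\Delta\rangle$ by the same quantity. Centering, (2), and (8) then give

$$\|\nu\|=O^*(\sqrt\delta). \tag{29}$$

In particular, $\|\nu\|=O^*(1)$. With (17), this sharpens the conflict expansion to

$$\gamma_X=\varphi+\psi+O^*(z^{1/2}). \tag{30}$$

**The signal-type coordinates.** Consistent types have $y\langle Z_h,e_V\rangle=2+o(1)$. Equations (9) and (17) give

$$\dot\beta_h\ge-O^*(z^{3/2}),\qquad \dot\beta_++\dot\beta_-\ge\tfrac12\mathrm E_{\rm cons}q(\gamma_X)-O^*(z^{3/2}).$$

Together with (27), these imply

$$\beta_h\ge-O^*(z^{3/2}t),\qquad \mathrm E_{\rm cons}q(\gamma_X)=O^*(z^{1/4}). \tag{31}$$

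Every gate has the expansion

$$g_h=b+\langle a+h\nu,u^\circ\rangle+h\beta_h(y+\epsilon)+O^*(z\|W\|).$$

By (29) and (31), each required gate therefore satisfies

$$g_h\ge\langle a,u^\circ\rangle-O^*(z^{1/16})(1+zt). \tag{32}$$

It suffices to prove $\langle a,u^\circ\rangle\ge cd^{-7}(1+zt)$ for every type.

**The common readout.** Abbreviate $q=q(\gamma_X)$. Equations (9), (17), and (31) give

$$\dot a=\tfrac14\mathrm E_{\rm cons}[q(1-\rho_{-y})u^\circ]+\tfrac z4\mathrm E_{\rm conf}[qxn_X]+O^*(z^{5/4}). \tag{33}$$

For any two types, (2), (7), and $\lambda\le1/2$ imply

$$\min\big\{\langle u_X^\circ,u_{X'}^\circ\rangle,\ \langle u_X^\circ,n_{X'}\rangle\big\}\ge1-2\lambda^2-o(1)>0. \tag{34}$$

Thus the first term of (33) never decreases any $\langle a,u^\circ\rangle$. It also never decreases $\vartheta$.

By (2) and (8), $\mathrm E_{\rm conf}\langle v,n_X-e_C\rangle^2\le C\|v\|^2/d$ for every $v$. For $t=O(z^{-2})$, we have $z\|a\|=O(1)$. Cauchy–Schwarz and Lemma C.3(a) then give

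$$\mathrm E_{\rm conf}[qxn_X]=\mathrm E_{\rm conf}[qx]\,e_C+O(d^{-1/2}),\qquad \mathrm E_{\rm conf}|\psi-\vartheta x|=O(d^{-1/2}). \tag{35}$$

Since $(q(t)-1/2)^2\le\frac12\log\cosh(t/2)$, equations (28), (30), and (35) yield

$$\mathrm E_{\rm conf}(q-1/2)^2\le\vartheta/4+o(1).$$

Set $c_1=1/(16(1+\alpha))$. Whenever $\vartheta\le c_1$, it follows that $\mathrm E_{\rm conf}[qx]\ge1/2-1/8-o(1)\ge1/3$. At such times,

$$\frac d{dt}\langle a,u^\circ\rangle\ge\frac z{16}\quad\text{for every type},\qquad \dot\vartheta\ge\frac{z^2}{16}. \tag{36}$$

Choose $t_1=c_2z^{-2}$, with $c_2>0$ so small that (27) forces $\vartheta\le c_1$ through $t_1$. On $[t_0,\min\{t_1,T\}]$, equation (36) gives $\langle a,u^\circ\rangle\ge1+zt/16$. This proves the lemma if $T\le t_1$. Otherwise, all these pairings are at least $c/z$ at $t_1$.

For Theorem 4.2(i), every $x$ is positive. By (34), neither main term in (33) decreases a pairing. The accumulated error is $O^*(z^{5/4}T)=o(1/z)$, so the lower bound persists through $T$.

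For Theorem 4.1, continue while all pairings are at least $c/(2z)$. A consistent type with $\rho_{-y}<1$ then has $\gamma_X=g_y\ge c/(3z)$, so the first term of (33) is exponentially small. By (35), the code components of $a$ move by $O(zT/\sqrt d)=o(1/z)$. By (36), $\vartheta$ cannot fall below $\vartheta(t_1)$. No pairing loses more than $o(1/z)$, which closes the argument. The upper bound on $\vartheta$ follows from (27). □

The flow therefore stays in $\mathcal A$ through $T$ and is the unique training trajectory on that interval.

### D.2 Proof of Theorem 4.1

Evaluate all quantities at $T=st_\sharp$. By (31) and the bound on the number of types, every consistent type has $q(\gamma_X)<1/2$. It is thus classified correctly.

Form $W'$ from $W$ by setting $\nu=0$ and increasing both $\beta_h$ by $z^{-1/2}$. Since $\|\nu\|=O^*(1)$, every consistent margin increases. The conflict gates remain positive, and the conflict margins become $\psi+O^*(z^{1/2})$.

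By (10), $\tilde R$ has a subgradient of norm $O(z)$ at $W$. Hence $\tilde R(W)\le\tilde R(W')+O^*(z^{1/2})$. Using (30) and (35), we obtain

$$\mathrm E_{\rm conf}\,\ell(\vartheta x+\varphi)\le\mathrm E_{\rm conf}\,\ell(\vartheta x)+o(1). \tag{37}$$

Because $\ell(t)\ge\max\{-t,0\}$ and $\varphi$ has mean zero, this implies $\mathrm E_{\rm conf}|\varphi|=O(1)$.

Let $\nu_{\mathcal V}$ be the component of $\nu$ in $\mathcal V$. Averaging $\varphi$ over $y$ and $j$ gives $2\lambda\frac K{K-1}\langle\nu_{\mathcal V},\zeta_k\rangle$. Jensen's inequality and (8) show that $\|\nu_{\mathcal V}\|=O(\sqrt d)$. Lemma C.3(c) now gives

$$\mathrm E_{\rm conf}[q(\vartheta x)\varphi]=2\lambda\langle\nu_{\mathcal V},F_\vartheta\rangle=o(1).$$

Combining this with (37),

$$\mathrm E_{\rm conf}\big[\ell(\vartheta x+\varphi)-\ell(\vartheta x)-\ell'(\vartheta x)\varphi\big]=o(1).$$

The integrand is nonnegative. By strict convexity, it is bounded away from zero when $\vartheta x$ is bounded and $|\varphi|$ is bounded away from zero. The scores have bounded second moment, so $\varphi\to0$ in measure on the conflict population.

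Consequently, $yf-\vartheta x\to0$ in measure, with $\vartheta\ge c$. The limit law in Lemma C.3(a) has no atom at zero. Thus $\operatorname{Err}(T)\to\Phi(-\alpha^{-1/2})$, interpreted as zero when $\alpha=0$. □

### D.3 Proof of Theorem 4.2

At the Stage 2 endpoint, only the correct head is active on a consistent type, and its contribution to $\Gamma$ is $1+o(1)$. By (17), a conflict contributes $z(x_{kj}+o(1))$. Lemma C.3(b) proves both assertions about the sign of $\Gamma$.

In case (i), set

$$W^\star=z^{-1}(e_C,e_C)+z^{-1/2}(e_V,-e_V).$$

At $LW^\star$ with $L>0$, every correct-label gate is at least $L$. The difference $g_y-g_{-y}$ equals $L(x+o(1))$ on conflicts and $Lz^{-1/2}(4+o(1))$ on consistent types. Hence $\gamma_X(LW^\star)\ge\eta L/4$ for every type.

Apply (11) with $L=(4/\eta)\log(t/t_\sharp)$. This gives the stated rate for $\tilde R(W(t))$ at all $t\ge2t_\sharp$.

At $T=d^7z^{-2}$, that bound is below $\log2/[4K(K-1)]$. Since $\tilde R$ is nonincreasing, every $\gamma_X$ is positive from then on, which forces $W\in\mathcal A$. Lemma D.1 covers the earlier times. The convex flow is therefore the unique training trajectory for all time, and $R_3=\tilde R$. □

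## E LIMITS FROM WIDTH AND INITIALIZATION

**Lemma E.1 (Counting bound).** *Let $\chi:\mathbb R\to[-1,1]$ be odd and $d^p$-Lipschitz, and let $\varrho\ge1$. With probability tending to one, all networks with $\|W\|,\|P_\pm\|\le d^p$ and $\operatorname{rank}P_\pm\le\varrho$ satisfy*

$$|\mathrm E_{\rm conf}\,\chi(yf)|\le C\sqrt{\varrho d\log d/K}+o(1).$$

*Proof.* Condition on the unordered set of signals. Their assignment to contexts is a uniform permutation $\pi$. For a fixed network, put $J_k(i,l)=\chi(f([c_k,v_i,-v_l]))$. The network is invariant under token order, and $\chi$ is odd. Therefore

$$\mathrm E_{\rm conf}\,\chi(yf)=\frac1K\sum_k\bar J(k,\pi(k)),\qquad \bar J(k,i)=\sum_{l\ne i}\frac{J_k(i,l)-J_k(l,i)}{2(K-1)}.$$

We have $|\bar J|\le1$ and $\sum_i\bar J(k,i)=0$. The statistic thus has mean zero, and a transposition changes it by at most $4/K$. Concentration on the symmetric group (Ledoux, 2001) bounds the probability of a deviation $t$ by $2e^{-cKt^2}$.

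The parameter class has a net of any fixed inverse-polynomial precision with log-cardinality $O(\varrho d\log d)$. On this class, $\chi(yf)$ is polynomially Lipschitz in the parameters. A union bound completes the proof. □

**Proof of Theorem 4.3.** We apply Lemma E.1 to two functions. For $\chi(t)=\tanh(t/2)$, the inequality $\ell(t)\ge\log2-\tanh(t/2)$ gives the risk bound. For $\chi(t)=\max\{-1,\min\{1,d^pt\}\}$, the fraction of conflicts with $yf\ge d^{-p}$ is at most $(1+\mathrm E_{\rm conf}\chi(yf))/2$. Taking $\varrho=\min\{m,2d+2\}$ proves (i).

For (ii), it suffices to approximate each $P_h(T_*)$ within $d^{-2p-1}$ by a matrix of rank

$$\varrho\le C\big[d^\eta+d(\log d/\tau)^{3/2}\big].$$

Such a replacement changes $\chi(yf)$ by $O(1/d)$.

Put $\delta=4(2p+1)\log d/\tau$. If $\delta>1/2$, the trivial rank bound $2d+2$ suffices. Otherwise, let $n\ge1$ be the number of $\sigma_i$ above $1-\delta$. Estimate (19), which does not restrict $\tau$, bounds $n$ as required.

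Write $\Theta_h(t)=Y(t)\Theta_h(0)$, where $\dot Y=S_hY$ and $Y(0)=I$. The logarithmic growth rate of $\|\wedge^{2n}Y\|$ is at most the sum of the $2n$ largest eigenvalues of $S_h$. For $S_h^0$, their average is at most $(\Lambda/2)(1-\delta/2)$. By (16), the $2n$th singular value of $Y(T_*)$ is at most

$$\|\wedge^{2n}Y(T_*)\|^{1/(2n)}\le e^{1+\tau/2-\tau\delta/4}.$$

Also $\|Y(T_*)\|\le e^{1+\tau/2}$. Truncating $Y(T_*)$ to rank $2n$ therefore changes $P_h$ by at most

$$Cd\omega^2e^{\tau}e^{-\tau\delta/4}=Cdc_0\,d^{-2p-1}\le d^{-2p-1}.$$

The resulting score matrix has rank at most $2n$, and Lemma E.1 proves (ii). □
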